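# A sharp finite-sample bound on the variance of relative entropy in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the relative entropy error of Barron's modified histogram, built from $n$ observations and $m$ cells of equal reference probability, has variance at most $(m-1)/(2n^2)$. This is the value suggested by the chi-square limit. The bound holds for every $n$, every $m$, every dimension and every density having finite relative entropy with respect to the reference density, and its constant is best possible. Under the same assumption the lower deviations of the error obey the Gaussian bound suggested by the central limit theorem, up to a factor 13. The variance inequality becomes false if the unit added to each cell count is replaced by a number $a>0$ with $|a-3/2|>1/\sqrt3$, for instance by $1/2$.

## I Introduction

The error of a density estimate is a random variable. Its expectation describes it well only when its fluctuations are small, and a bound on these fluctuations is most useful when it involves neither the unknown density nor an unspecified threshold for the sample size.

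Berlinet, Györfi and van der Meulen (1997) studied the fluctuations of the relative entropy error of the modified histogram of Barron (1988). They obtained two results of very different strength. The first is a variance bound valid for all sample sizes. When the true density is the reference density and $m=n^{1/3}$, this bound grows like $n^{1/3}$. The second is a central limit theorem, which in the same example points to a variance of order $n^{-5/3}$. From it they read off the density-free asymptotic bound $m/(2n^2)$.

We ask whether this asymptotic bound is in fact an inequality, true for each $n$ and each density. There are reasons to doubt it. Pearson's statistic and the likelihood ratio statistic have the same chi-square limit, and both can have a variance above the limiting one.

The main aim of this paper is to show that the answer is yes, even with $m-1$ in place of $m$. No condition is needed on the expected cell counts, the shape of the cells or the support of the density. In discrete terms, $2n$ times the Kullback-Leibler loss of Laplace's add-one estimate on $m$ symbols never has a larger variance than a chi-square variable with $m-1$ degrees of freedom. We also derive an exponential inequality for lower deviations, and we show that the variance inequality can hold only for a narrow range of smoothing constants.

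## II Relative entropy error of the modified histogram

Let $X_1,\dots,X_n$ be independent with common distribution $\mu$ and density $f$ on $\mathbb R^d$. Let $\nu$ be a reference distribution with density $g$. Throughout the paper we assume

$$D(f,g)=\int f\ln\frac fg<\infty .$$

Let $A_1,\dots,A_m$ be any Borel partition of $\mathbb R^d$ with $\nu(A_j)=1/m$. Put $p_j=\mu(A_j)$ and $q_j=1-p_j$, and let $N_j$ be the number of observations in $A_j$. Barron's estimate is

$$f_n(x)=\frac{m(N_j+1)}{n+m}\,g(x),\qquad x\in A_j .$$

Its error is

$$D_n=D(f,f_n)=D(f,g)+\ln\frac{n+m}{m}-\sum_{j=1}^m p_j\ln(1+N_j). \tag{1}$$

Thus $D_n$ differs by a nonrandom term from the relative entropy of $(p_j)$ with respect to Laplace's estimate $((N_j+1)/(n+m))$. Every probability vector $(p_j)$ occurs, as one sees by taking $f=mp_jg$ on $A_j$.

We recall the results closest to ours. Barron, Györfi and van der Meulen (1992) proved consistency and bounded $ED_n$. Berlinet, Györfi and van der Meulen (1997) proved

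$$\operatorname{Var}D_n\le \frac n4\Big(\max_j p_j\Big)^2(\ln2)^2 .$$

They also considered partitions into rectangles with $m\to\infty$ and $n/m\to\infty$. With $S_\mu=\{f>0\}$, and under the boundary condition $\nu(\bar S_\mu\setminus S_\mu)=0$, they showed that

$$n\sqrt{2/m}\,(D_n-ED_n)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\nu(S_\mu)). \tag{2}$$

Their Remark 2 lists

$$\frac{m}{2n^2}\qquad\text{and}\qquad \sqrt{2/\pi}\,\exp(-n^2\epsilon^2/m) \tag{3}$$

as asymptotic bounds for $\operatorname{Var}D_n$ and for $P(|D_n-ED_n|>\epsilon)$.

Later work concerns the discrete problem. Improving on Bhattacharyya et al. (2021) and Han, Jana and Wu (2023), Canonne, Sun and Suresh (2023) proved that, with probability at least $1-\delta$,

$$D_n-ED_n\le \frac{6\sqrt{m\ln^5(4m/\delta)}+311}{n}+\frac{160\,m}{n^{3/2}}. \tag{4}$$

For uniform $(p_j)$ and $n\ge10m$ they obtained $\operatorname{Var}D_n\ge m/(32n^2)$. They also gave a heuristic argument and simulations in favour of the value $m/(2n^2)$ in the uniform case. Mourtada (2025) found the worst-case order of the upper quantiles of the uncentered loss, and Shang (2026) determined the expected loss of all add-constant estimates up to constant factors. None of these results gives the first bound in (3) for finite $n$.

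**Remark 1.** The classical statistics do not satisfy such a bound. Pearson's statistic has variance

$$2(m-1)+\frac1n\Big(\sum_j \frac1{p_j}-m^2-2m+2\Big)$$

(Haldane (1937)), which is unbounded in $(p_j)$. For the likelihood ratio statistic $2\sum_jN_j\ln(N_j/np_j)$, Mardia et al. (2020) proved a variance bound of order $m$, and Agrawal (2022) obtained $32m$. The chi-square value $2(m-1)$ is exceeded already for $n=3$ and $p_1=p_2=1/2$, where the variance is $\frac34\ln^2(27/4)>2.7$.

## III The variance of the relative entropy

**Theorem 1** *For all $n\ge1$, $m\ge1$ and all $f$ with $D(f,g)<\infty$,*

$$\operatorname{Var}D_n\le\frac1{2n^2}\sum_{j=1}^m(1-p_j)\left(1-e^{-2np_j}\right)\le\frac{m-1}{2n^2}. \tag{5}$$

**Remark 2.** The sum $\sum_j(1-e^{-2np_j})$ is the expected number of cells occupied by a sample of Poisson size with mean $2n$. So cells which are unlikely to be visited count for little in (5). This is a finite-sample counterpart of the factor $\nu(S_\mu)$ in (2); see Corollary 1.

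**Remark 3: Application to goodness-of-fit.** By Cantelli's inequality,

$$P\left(D_n-ED_n>\frac1n\sqrt{\frac{(m-1)(1-\delta)}{2\delta}}\right)\le\delta,\qquad 0<\delta<1. \tag{6}$$

For $m\ge2$ this threshold is smaller than the one in (4) whenever $\delta\ge10^{-8}$.

Berlinet, Györfi and van der Meulen (1997) proposed to test the hypothesis that the cell probabilities are $(p_j)$ by a statistic equivalent to $T=-\sum_jp_j\ln(1+N_j)$. Its null expectation is a sum of binomial expectations and can be computed exactly. By (1), rejecting when $T-ET$ exceeds the threshold in (6) gives a test of level at most $\delta$, however small the expected counts are.

**Proof of Theorem 1.** The second inequality holds because $\sum_jq_j=m-1$. For the first we discard the cells with $p_j=0$. If one cell remains, $D_n$ is constant. So we assume $0<p_j<1$ for all $j$.

The proof rests on the logarithmic mean of $1$ and $1-u$,

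$$w(u)=\frac{u}{-\ln(1-u)}=\int_0^1(1-u)^s\,ds,\qquad 0<u<1,$$

extended by $w(0)=1$ and $w(u)=0$ for $u\ge1$. The integral shows that $w$ is continuous and nonincreasing, and that it is concave on $[0,1]$. By Jensen's and Bernoulli's inequalities,

$$\sqrt{1-u}\le w(u)\le1-u/2,\qquad 0\le u\le 1. \tag{7}$$

For $a>0$ let $w_a(u)=(1-u)^{a-1}w(u)$ on $[0,1)$, and $w_a(u)=0$ for $u\ge1$. This function is integrable and $w_1=w$. The substitution $u=1-e^{-t}$ in Frullani's integral gives

$$\ln\frac{a+N}{a}=\int_0^\infty\frac{e^{-at}-e^{-(a+N)t}}{t}\,dt=\int_0^1\left(1-(1-u)^N\right)\frac{w_a(u)}u\,du. \tag{8}$$

The use of this integral to compute moments of logarithms is well known; see Merhav and Sason (2020). We combine it with the orthogonal decomposition of Hoeffding (1948).

Let $U_1\le\dots\le U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. For $k\ge1$ and $y\in\mathbb R^m$ put

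$$Q_k(y)=\sum_jp_j^{2-k}q_j^k\,y_j^2+(-1)^k\sum_{j\ne l}p_jp_l\,y_jy_l .$$

We need three lemmas, which are proved in Section V. The case $a\neq1$ of the first is used only in Section IV.

**Lemma 1** *Every quadratic form $Q_k$ is nonnegative. For $a>0$,*

$$\operatorname{Var}\sum_jp_j\ln(a+N_j)=\sum_{k=1}^nT_k,\qquad T_k=\frac{Q_k(W_k)}{k^2\binom nk},$$

*where $W_k$ is the vector with coordinates $W_{kj}=E\,w_a(U_k/p_j)$.*

**Lemma 2** *Let $a=1$ and $R_j=1-w(U_1/p_j)$. Then*

$$\sum_{k=2}^nT_k\le\frac1n\sum_jp_jq_j\,E[R_j(1-R_j)] .$$

**Lemma 3** *Let $0<p<1$ and $R=1-w(U_1/p)$. Then*

$$p\left\{(ER)^2+E[R(1-R)]\right\}\le\frac{1-e^{-2np}}{2n}.$$

Take $a=1$. Observe that

$$Q_1(y)=\sum_{j<l}p_jp_l(y_j-y_l)^2. \tag{9}$$

Hence $Q_1$ takes the same value at $W_1$ and at the vector with coordinates $1-W_{1j}=ER_j\ge0$. Dropping the off-diagonal terms in the definition of $Q_1$, which are nonpositive at this vector, we get

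$$T_1\le\frac1n\sum_jp_jq_j(ER_j)^2 .$$

By (1) and Lemmas 1 and 2,

$$\operatorname{Var}D_n\le\frac1n\sum_jq_j\,p_j\left\{(ER_j)^2+E[R_j(1-R_j)]\right\}.$$

Lemma 3 now gives (5). ∎

## IV Lower deviations and optimality

We turn to the second bound in (3). For lower deviations its exponent is valid at every sample size.

**Theorem 2** *For all $n\ge1$, $m\ge1$, $\epsilon>0$ and all $f$ with $D(f,g)<\infty$,*

$$P(D_n\le ED_n-\epsilon)\le13\exp(-n^2\epsilon^2/m).$$

**Remark 4.** By (2) with $f=g$, the exponent cannot be multiplied by a constant larger than 1, whatever factor replaces 13. We do not claim that 13 is optimal.

No bound of this form holds for upper deviations. Indeed, for $f=g$ and fixed $m\ge2$, the variable $2nD_n$ converges in distribution to $\chi^2_{m-1}$. Its mean converges too, by Theorem 1, and the limit has an exponential upper tail.

**Proof of Theorem 2.** We use Poissonization and an exponential change of measure. The following consequence of Theorem 1 is proved in Section V.

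**Lemma 4** *Let $M$ be Poisson with mean $\lambda>0$, and let $Y$ be $\lambda\ln(1+M)-M$ minus its expectation. Then*

*(i) $EY^2\le(1-e^{-2\lambda})/2$ and $Y\le1/\sqrt2$;*

*(ii) $Ee^{sY}\le e^{s^2/4}$ for $s\ge0$;*

*(iii) for $0\le s\le\sqrt2$, the variance of $M$ under the probability with density $e^{sY}/Ee^{sY}$ is at least $e^{-3}\lambda$.*

For the cells with $p_j>0$, let $M_j$ be independent Poisson variables with means $\lambda_j=np_j$, and let $Y_j$ be defined from $M_j$ as in the lemma. Put $L=\sum_jM_j$ and $Z=\sum_jY_j$. Given $L=n$, the vector $(M_j)$ is distributed as $(N_j)$, and

$$Z=\sum_j\lambda_j\{\ln(1+M_j)-E\ln(1+M_j)\}.$$

Since $(1-p_ju)^n\le e^{-\lambda_ju}$, formula (8) gives $E\ln(1+N_j)\ge E\ln(1+M_j)$. Therefore, by (1),

$$P(D_n\le ED_n-\epsilon)\le P(Z\ge n\epsilon\mid L=n).$$

By (i), the right side vanishes if $n\epsilon>m/\sqrt2$. Otherwise put $s=2n\epsilon/m\le\sqrt2$, and let $P_s$ be the probability with density $e^{sZ}/Ee^{sZ}$. By (ii),

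$$P(Z\ge n\epsilon\mid L=n)\le e^{-sn\epsilon}\,Ee^{sZ}\,\frac{P_s(L=n)}{P(L=n)}\le e^{-n^2\epsilon^2/m}\,\frac{P_s(L=n)}{P(L=n)}.$$

Under $P_s$ the $M_j$ are independent, and $P_s(M_j=k)$ is proportional to $(\lambda_je^{-s})^k(1+k)^{s\lambda_j}/k!$. These sequences are log-concave, and so is their convolution.

A log-concave distribution on the integers with variance $\sigma^2$ has all its atoms at most $2/\sqrt{1+4\sigma^2}$ (Bobkov, Marsiglietti and Melbourne (2022), Theorem 1.1). By (iii), the variance of $L$ under $P_s$ is at least $e^{-3}n$. Hence $P_s(L=n)\le e^{3/2}/\sqrt n$. Stirling's inequality gives $P(L=n)\ge1/(e\sqrt n)$, and $e^{5/2}<13$. ∎

The next result shows that the constant in Theorem 1 is best possible for every $m\ge2$.

**Theorem 3** *For all $n\ge1$, $m\ge1$ and all $f$ with $D(f,g)<\infty$,*

$$\operatorname{Var}D_n\ge\frac1{2n^2}\sum_{j:\,p_j>0}q_j^2\Big(1-\frac2{np_j}\Big)_+^2 .$$

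*If $f=g$, then*

$$\frac{m-1}{2n^2}\Big(1-\frac{2m}n\Big)_+^2\le\operatorname{Var}D_n\le\frac{m-1}{2n^2}.$$

**Proof of Theorem 3.** The lower bounds are trivial if $n=1$ or if some $p_j=1$. Otherwise discard the cells with $p_j=0$ and use Lemma 1 with $a=1$:

$$\operatorname{Var}D_n\ge T_2=\frac{Q_2(W_2)}{2n(n-1)} .$$

Since $w(u)\ge(1-u)_+$ and $EU_2\le2/n$, we have $W_{2j}\ge(1-2/(np_j))_+$. All coefficients of $Q_2$ are nonnegative, which gives the first claim. If $f=g$, the coordinates of $W_2$ are equal, and $Q_2(1,\dots,1)=\sum_j(q_j^2+p_jq_j)=m-1$. The upper bound is (5). ∎

Convergence in distribution does not by itself imply convergence of variances. The two-sided bounds supply it, and they also give information when the boundary condition fails.

**Corollary 1** *Fix $f$ with $D(f,g)<\infty$. Let the partition depend on $n$, with $m\to\infty$ and $n/m\to\infty$. Suppose that the diameter of the cell $A_n(x)$ containing $x$ tends to 0 for $\nu$-almost every $x$. Then*

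$$\nu(S_\mu)\le\liminf_{n\to\infty}\frac{2n^2}m\operatorname{Var}D_n\le\limsup_{n\to\infty}\frac{2n^2}m\operatorname{Var}D_n\le\nu(\bar S_\mu).$$

**Proof of Corollary 1.** Put $z_n(x)=m\mu(A_n(x))$. Theorems 1 and 3 give

$$\int_{\{z_n>0\}}\Big(1-\frac{z_n}m\Big)^2\Big(1-\frac{2m}{nz_n}\Big)_+^2d\nu\le\frac{2n^2}m\operatorname{Var}D_n\le\nu(z_n>0).$$

For $\nu$-almost every $x\notin\bar S_\mu$ we have $z_n(x)=0$ eventually. This yields the upper bound.

Averaging over the cells is a contraction of $L_1(\nu)$. It converges to the identity on bounded continuous functions, hence on all of $L_1(\nu)$. So $z_n\to f/g$ in $L_1(\nu)$. The integrand, set equal to 0 where $z_n=0$, therefore tends to 1 in $\nu$-measure on $S_\mu$. This yields the lower bound. ∎

Finally we vary the amount of smoothing. For $a>0$ let

$$f_n^{(a)}(x)=\frac{m(N_j+a)}{n+am}\,g(x),\qquad x\in A_j .$$

The choice $a=1/2$ corresponds to the Krichevsky-Trofimov estimate.

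**Theorem 4** *Suppose that $a>0$ and $|a-3/2|>1/\sqrt3$. There is a constant $c>1$, depending only on $a$, such that for every $m\ge2$ and all sufficiently large $n$ some density $f$ with $D(f,g)<\infty$ satisfies*

$$\operatorname{Var}D(f,f_n^{(a)})\ge c\,\frac{m-1}{2n^2}.$$

**Remark 5.** For these values of $a$ even the weaker bound $m/(2n^2)$ fails when $m$ is large. The remaining interval is approximately $[0.923,\,2.077]$, so Barron's choice $a=1$ lies close to its lower end. We have not determined which other points of this interval satisfy the inequality.

**Proof of Theorem 4.** Fix $\lambda>0$ and $m$. For $n>(m-1)\lambda$ take $p_1=\dots=p_{m-1}=\lambda/n$ and $p_m=1-(m-1)\lambda/n$. As in (1), the variance to be bounded is the one in Lemma 1.

Fix $k$ and let $n\to\infty$. The density of $nU_k$ converges uniformly on $[0,\lambda]$ to $x^{k-1}e^{-x}/(k-1)!$. Hence, for $j<m$,

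$$W_{kj}\longrightarrow\omega_k=\frac{\lambda^k}{(k-1)!}\int_0^1u^{k-1}e^{-\lambda u}w_a(u)\,du .$$

Moreover $W_{km}\to1$. Indeed $U_k/p_m\to0$ in probability, its density tends uniformly to 0 on $[1/2,1]$, and $w_a$ is integrable on $[1/2,1]$ and continuous on $[0,1/2]$. From (9) and the definitions of $Q_2$ and $Q_3$ we obtain

$$n^2(T_1+T_2+T_3)\longrightarrow(m-1)\Big\{\lambda(1-\omega_1)^2+\frac{\omega_2^2}2+\frac{2\omega_3^2}{3\lambda}\Big\}.$$

Put $b=a-1/2$. Then $w_a(u)=1-bu+O(u^2)$ near 0, so $\omega_k=1-bk/\lambda+O(\lambda^{-2})$ as $\lambda\to\infty$. The expression in braces therefore equals

$$\frac12+\frac{b^2-2b+2/3}{\lambda}+O(\lambda^{-2})=\frac12+\frac{(a-3/2)^2-1/3}{\lambda}+O(\lambda^{-2}).$$

It exceeds $1/2$ for some $\lambda$ depending only on $a$. Since all $T_k$ are nonnegative, the theorem follows. ∎

## V Proofs of the lemmas

**Proof of Lemma 1.** Put $\xi_{ij}=1_{A_j}(X_i)-p_j$. Then $E\xi_{ij}=0$, $E\xi_{ij}^2=p_jq_j$, and $E\xi_{ij}\xi_{il}=-p_jp_l$ for $j\ne l$. For a nonempty set $I\subset\{1,\dots,n\}$ with $|I|=k$, define

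$$Z_I(y)=\sum_jp_j^{1-k}y_j\prod_{i\in I}\xi_{ij}.$$

By independence $EZ_I(y)^2=Q_k(y)$. This calculation, made with any number of independent observations, shows that $Q_k\ge0$ for all $k$. The variables $Z_I$ are centered, and those with different index sets are orthogonal.

Now

$$(1-u)^{N_j}=\prod_{i=1}^n(1-up_j-u\xi_{ij})=\sum_I(-u)^{|I|}(1-up_j)^{n-|I|}\prod_{i\in I}\xi_{ij}.$$

Insert this in (8). For $|I|=k\ge1$, the coefficient of $\prod_{i\in I}\xi_{ij}$ in $p_j\ln(a+N_j)$ is $(-1)^{k-1}$ times

$$p_j\int_0^1u^{k-1}(1-up_j)^{n-k}w_a(u)\,du=p_j^{1-k}\int_0^1x^{k-1}(1-x)^{n-k}w_a(x/p_j)\,dx=\frac{p_j^{1-k}W_{kj}}{k\binom nk}.$$

The last step uses the density $k\binom nkx^{k-1}(1-x)^{n-k}$ of $U_k$. Thus the centered version of $\sum_jp_j\ln(a+N_j)$ equals

$$\sum_{k=1}^n\frac{(-1)^{k-1}}{k\binom nk}\sum_{|I|=k}Z_I(W_k).$$

The formula follows by orthogonality. ∎

**Proof of Lemma 2.** For $0<x<1$ let $y(x)$ be the vector with coordinates $y_j=w(x/p_j)$, and put $\zeta=x/(1-x)$. The form $Q_k$ is nonnegative, hence convex, and $W_k=E\,y(U_k)$. Jensen's inequality gives

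$$T_k\le\frac{E\,Q_k(y(U_k))}{k^2\binom nk}=\int_0^1\frac{(1-x)^n}{x}\,\frac{\zeta^k}{k}\,Q_k(y(x))\,dx .$$

The binomial coefficients have disappeared. Adding the nonnegative terms with $k>n$, we get

$$\sum_{k=2}^nT_k\le\int_0^1\frac{(1-x)^n}x\,\Sigma(x)\,dx,\qquad \Sigma(x)=\sum_{k\ge2}\frac{\zeta^k}kQ_k(y(x)). \tag{10}$$

Fix $x$. Only the indices with $p_j>x$ contribute to $\Sigma(x)$, and the sums below are restricted to them. Put $\tau=-\ln(1-x)$ and $t_j=-\ln(1-x/p_j)$.

For the diagonal terms, note that $1-\zeta q_j/p_j=(1-x/p_j)/(1-x)>0$. Therefore

$$\sum_{k\ge2}\frac1k\Big(\frac{\zeta q_j}{p_j}\Big)^k=t_j-\tau-\frac{\zeta q_j}{p_j}.$$

Off-diagonal terms occur only if $x<1/2$. In that case $\zeta<1$ and $\sum_{k\ge2}(-\zeta)^k/k=\zeta-\tau$. For every $x$ we have $\zeta\ge\tau$, and $2y_jy_l\le y_j^2+y_l^2$ gives

$$\sum_{j\ne l}p_jp_ly_jy_l\le\sum_jp_jq_jy_j^2 .$$

Consequently

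$$\Sigma(x)\le\sum_jy_j^2\left\{p_j^2(t_j-\tau)-\zeta p_jq_j+(\zeta-\tau)p_jq_j\right\}=\sum_jp_jy_j^2\,(p_jt_j-\tau).$$

Next,

$$p_jt_j-\tau=\int_0^x\frac{q_js}{(p_j-s)(1-s)}\,ds\le\frac{q_j}{1-x}\int_0^x\frac{s\,ds}{p_j-s}=\frac{q_j}{1-x}\,(p_jt_j-x).$$

By the definition of $w$ we have $p_jt_j=x/y_j$. Hence

$$\Sigma(x)\le\frac{x}{1-x}\sum_jp_jq_j\,y_j(1-y_j).$$

Substitute this in (10) and recall that $U_1$ has density $n(1-x)^{n-1}$. ∎

**Proof of Lemma 3.** Let $B$ and $B'$ be independent variables with values in $(0,1)$ and distribution function $1-w$. Put

$$\theta=-\ln(1-pB),\qquad \theta'=-\ln(1-pB'),$$

$$G(\tau)=P(\theta\le\tau)=1-w\Big(\frac{1-e^{-\tau}}p\Big),\qquad H(\tau)=P(\theta+\theta'\le\tau).$$

The variable $\eta=-\ln(1-U_1)$ is exponential with rate $n$, and $R=G(\eta)$. Thus $ER=Ee^{-n\theta}$ and

$$(ER)^2=Ee^{-n(\theta+\theta')}=EH(\eta).$$

So the left side in the lemma is $p\,EK(\eta)$, where $K=H+G(1-G)$. Since

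$$E\min(p,\eta/2)=\int_0^pe^{-2nt}\,dt=\frac{1-e^{-2np}}{2n},$$

it suffices to prove that, for every $\tau>0$,

$$K(\tau)\le\min\Big(1,\frac{\tau}{2p}\Big). \tag{11}$$

The bound $K\le1$ follows from $H\le G^2$. For the other bound put $x=1-e^{-\tau}$, so that $x\le\tau$. Let $V$ and $V'$ be independent and uniform on $[0,1]$.

*Case $x<p$.* Put $u=x/p$. The event $\{\theta+\theta'\le\tau\}$ is $\{(1-pB)(1-pB')\ge1-x\}$. It is decreasing in $B$ and $B'$, and it implies $B\le u$ and $B'\le u$.

The function $1-w$ is convex on $[0,1]$ and vanishes at 0. Hence $P(B\le vu\mid B\le u)\le v$ for $0\le v\le1$. In other words, given $B\le u$, the variable $pB$ is stochastically larger than $xV$. It follows that

$$H\le G^2\,P\big((1-xV)(1-xV')\ge1-x\big)=\frac{G^2}{x^2}\int_0^x\frac{x-s}{1-s}\,ds\le G^2\,\frac{\tau}{2x}.$$

The last step is Chebyshev's integral inequality for the decreasing function $x-s$ and the increasing function $1/(1-s)$. Using $\tau/x\ge1$ and then (7), we obtain

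$$K\le\frac\tau x\Big\{\frac{G^2}2+G(1-G)\Big\}=\frac{\tau}{2x}\left\{1-w(u)^2\right\}\le\frac{\tau u}{2x}=\frac\tau{2p}.$$

*Case $x\ge p$.* Here $G=1$, so $K=H$. Put $v=\tau/p\ge1$. If $v\ge2$, then (11) follows from $K\le1$.

Let $1\le v<2$. We have $\theta\ge pB$ and $\theta'\ge pB'$. By (7), $B$ is stochastically larger than $1-V^2$. Therefore

$$K\le P(B+B'\le v)\le P(V^2+V'^2\ge2-v)=1-\frac\pi4(2-v)\le1-\frac12(2-v)=\frac\tau{2p}.$$

This proves (11). ∎

**Proof of Lemma 4.** *(i)* Apply Theorem 1 with $m=2$ and $p_1=\lambda/n$. After multiplication by $n^2$, the middle term of (5) tends to $(1-e^{-2\lambda})/2$. Up to a constant, $-nD_n$ equals $\phi_n(N_1)$, where

$$\phi_n(k)=\lambda\ln(1+k)+(n-\lambda)\ln\Big(1-\frac k{n+1}\Big)\longrightarrow\lambda\ln(1+k)-k .$$

Also $P(N_1=k)\to P(M=k)$. Fatou's lemma, applied to

$$\operatorname{Var}\phi_n(N_1)=\frac12\sum_{k,l}P(N_1=k)P(N_1=l)\,(\phi_n(k)-\phi_n(l))^2,$$

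gives the bound on $EY^2$.

If $\lambda\le1/2$, then $\lambda\ln(1+M)-M\le0$, and its expectation is at least $-\lambda$. So $Y\le1/2$.

If $\lambda>1/2$, we use $\lambda\ln(1+M)-M\le\lambda\ln\lambda-\lambda+1$. This gives

$$Y\le1-\lambda\Delta(\lambda),\qquad \Delta(\lambda)=E\ln(1+M)-\ln\lambda .$$

By (8) and Frullani's integral for $\ln\lambda$,

$$\Delta(\lambda)=C+\int_0^\infty\frac{1-w(u)}u\,e^{-\lambda u}\,du,\qquad C=\int_0^\infty\frac{w(u)-e^{-u}}u\,du .$$

Since $E[\lambda/(1+M)]\le1$, Jensen's inequality shows that $\Delta(\lambda)\ge0$ for all $\lambda>0$. Letting $\lambda\to\infty$ gives $C\ge0$. By (7), $1-w(u)\ge u/2$ on $[0,2]$. Hence $\lambda\Delta(\lambda)\ge(1-e^{-2\lambda})/2$, and

$$Y\le\frac{1+e^{-2\lambda}}2\le\frac{1+e^{-1}}2<\frac1{\sqrt2}.$$

*(ii)* We use the argument of Bennett (1962). Put $r=1/\sqrt2$. Let $\Pi$ be the quadratic polynomial which agrees with $e^{sy}$ at $y=r$ and is tangent to it at $y=-r$. The second and third derivatives of $e^{sy}$ are nonnegative. Hence $\Pi$ has a nonnegative leading coefficient, and $e^{sy}\le\Pi(y)$ for $y\le r$. Since $EY=0$, $EY^2\le r^2$ and $Y\le r$,

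$$Ee^{sY}\le E\Pi(Y)\le\frac{\Pi(r)+\Pi(-r)}2=\cosh(sr)\le e^{s^2/4}.$$

*(iii)* Let $(M',Y')$ be an independent copy of $(M,Y)$. The variance in question is

$$\frac{E\left[(M-M')^2e^{s(Y+Y')}\right]}{2\,(Ee^{sY})^2}.$$

Put $\gamma=E[(M-M')^2Y]=\operatorname{Cov}((M-\lambda)^2,Y)$. The weight $(M-M')^2$ has expectation $2\lambda$. By Jensen's inequality with this weight, the numerator is at least $2\lambda e^{s\gamma/\lambda}$.

The variance of $(M-\lambda)^2$ is $\lambda+2\lambda^2$, and $EY^2\le\min(\lambda,1/2)$ by (i). The Cauchy-Schwarz inequality gives $\gamma^2\le2\lambda^2$. Together with (ii), this shows that the variance is at least

$$\lambda\exp\left(-\sqrt2\,s-s^2/2\right)\ge e^{-3}\lambda,\qquad 0\le s\le\sqrt2 .\qquad ∎$$
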